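# Adaptive Exploration of Prices and Promotions When Logit Demand Changes Arbitrarily across Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer that prices and promotes $K$ products in $T$ successive markets of $m$ customers each. Choices within a market follow a multinomial logit model. Its parameters are unobserved, may change arbitrarily between markets, and need not be a function of the observed features. The retailer competes with the best policy in a given finite class $\mathcal F$ of maps from features to prices and promotions.

Suppose that each product has a bounded number of price–promotion options, that options can be combined freely, and that the no-purchase probability is bounded away from zero. We show that, for every $\varepsilon\in(0,1/2]$, markets of $(\log T)^{O(1/\varepsilon)}$ customers suffice for regret $\widetilde O(T^{1/2+\varepsilon}\sqrt{\log|\mathcal F|})$. Apart from $\log|\mathcal F|$, nothing depends on $K$, although there are exponentially many possible offers. We also locate the threshold for learning at a polynomial rate. Order $\log T$ customers per market give regret $O(T^{2/3}\log^{1/3}|\mathcal F|)$. With $o(\log T)$ customers, every algorithm has regret $T^{1-o(1)}$ on some instance with $K=T^{o(1)}$. Our main tool adapts the offers within a market to earlier purchases without changing the distribution of any single offer. The guarantees are statistical, since our algorithms keep one weight per policy.

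**Keywords:** Demand models, pricing, promotions, unobserved heterogeneity, contextual bandits

## 1 Introduction

Retailers customize prices and promotions using what they know about a store, a day or a customer. Much of what moves demand is missing from these records. A rival runs a sale, a brand gets good press, or two households with identical profiles have different tastes. Empirical work in marketing and industrial organization therefore allows for unobserved demand shocks and random coefficients (Berry, 1994; Rossi et al., 1996).

Adaptive pricing with choice models has mostly ruled these out. Jain et al. (2024) develop a Thompson Sampling method that learns prices and promotions together under logit demand. They aim to accommodate arbitrary relations between features and preferences, and they implement the method with neural networks. Their regret guarantee, however, requires the demand parameters to be an exact linear function of the observed features.

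We ask whether the retailer needs any model of that relation. We keep logit choice within a market, such as a store-day or one customer's repeated visits. Across markets, we leave intercepts, price responses and promotion responses free. The retailer specifies only the policies it would be willing to use, and tries to earn as much as the best of them.

The difficulty is substitution. Logit profit is a ratio, so its average over heterogeneous markets contains interactions of every order among the products. Treating each complete offer as a separate arm gives regret exponential in the number of products. For assortments, Han et al. (2021) show that this is essentially unavoidable when the parameters can change with every customer.

We find that very little persistence removes this barrier. Assume a bounded number of freely combinable options per product, and a no-purchase probability bounded away from zero. Our results are as follows.

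1. **Polylogarithmic markets give nearly optimal regret.** With $(\log T)^{O(1/\varepsilon)}$ customers per market, regret against any finite class $\mathcal F$ is $\widetilde O(T^{1/2+\varepsilon}\sqrt{\log|\mathcal F|})$ (Theorem 1). A market can be far smaller than the category, so that most products record no sale in it.
2. **The threshold for a polynomial rate is of order $\log T$.** Markets of that size allow regret $O(T^{2/3}\log^{1/3}|\mathcal F|)$ (Theorem 2). With $o(\log T)$ customers, no bound of the form $\mathrm{poly}(K,\log|\mathcal F|)\,T^{1-c}$ with $c>0$ is possible (Theorem 3).

Two further results relax the conditions on the options. For utility linear in price with bounded slope, the $T^{2/3}$ bound extends to continuous prices with polylogarithmic markets (Theorem 2). If markets have $K\cdot\mathrm{polylog}(T)$ customers, regret $O(\sqrt{KT\log|\mathcal F|})$ is attainable under arbitrary constraints on the finite set of offers (Theorem 4).

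The main algorithm has two components. The first uses a market's purchases to simulate one random ranking of all product–option pairs. Only a logarithmically long top segment of this ranking matters, and it determines a nearly unbiased profit estimate for every offer.

The second component searches for that segment. Displaying random offers would find it, but at a cost that leads to $T^{2/3}$ regret. We instead draw offers from the policies currently favored. When a rarely offered pair turns out to matter, we hold it fixed and redraw the rest of the offer. We arrange this so that every customer's offer keeps its original distribution. The search therefore costs nothing in expectation.

## 2 Related Literature

Our work connects adaptive pricing with research on heterogeneous demand.

### 2.1 Adaptive Pricing and Choice Bandits

Table 1 lists the closest guarantees. In it, $L$ is the number of options per product, and all earlier rows have one observation per period. Logarithmic factors in $T$ are omitted.

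| Paper | Demand | Changes arbitrarily | Benchmark | Regret |
|---|---|---|---|---|
| Theorem 1 | Logit, polylogarithmic markets, bounded $L$ | Yes | Any finite class | $T^{1/2+\varepsilon}\sqrt{\log\lvert\mathcal F\rvert}$ |
| Jain et al. (2024) | Logit, linear in $d$ features, inverse curvature $\kappa$ | No | Optimal policy | $dK\sqrt{\kappa T}$, Bayesian |
| Miao and Wang (2024) | Smooth, revenue strongly concave in quantities | No | Optimal policy | $K^{3.25}\sqrt T$ |
| Miao and Chao (2021) | Logit | No | Optimal offer | $\sqrt{KT}$, Bayesian |
| Han et al. (2021) | Logit, assortments of fixed size $k$ | Yes | Fixed assortment | $\sqrt{K^kT}$, tight |
| Mueller et al. (2019) | Linear, bounded rank, concave revenue | Yes | Fixed prices | $T^{3/4}$ |
| Auer et al. (2002) | Unrestricted | Yes | Any finite class | $\sqrt{L^KT\log\lvert\mathcal F\rvert}$ |

*Table 1: Regret guarantees with many products.*

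Other work on contextual logit pricing also assumes a correctly specified utility (Javanmard et al., 2020; Zhang et al., 2026). Nambiar et al. (2019) allow a misspecified feature effect when demand is linear in price. Contextual semibandit methods compete with general policy classes, but need rewards that are linear in the product-level feedback (Krishnamurthy et al., 2016). Foussoul et al. (2023) track a changing logit model. Their benchmark is stronger than ours, but with one change per market their bound is of order $T\sqrt{K/m}$ in our units.

### 2.2 Heterogeneity and Repeated Choices

Repeated observations of one latent type are known to help in estimating mixtures (Rossi et al., 1996; Li et al., 2015). Repeated evaluations of one loss function also help in bandit convex optimization (Agarwal et al., 2010). Our markets need not come from a fixed distribution, and our profit need not be concave.

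We borrow several tools. Repeating an offer until a customer declines is due to Agrawal et al. (2019). Weighting policies by estimated rewards follows Auer et al. (2002), with a quadratic multiplier in the style of Catoni (2012). Our main estimator uses a randomly stopped telescoping sum (Rhee and Glynn, 2015), and shares each correction among the items responsible for it, as in Karp et al. (1989). Theorem 2 combines a series estimator of a reciprocal (Booth, 2007) with label-efficient prediction (Cesa-Bianchi et al., 2005). To our knowledge, the search in Section 4.2 and the threshold in Section 5 are new.

## 3 Choice-Based Demand with Unobserved Heterogeneity

### 3.1 Problem Formulation

Each of $K$ products has $L$ *options*. An option combines a price from a finite ladder with a promotion format, such as none, feature or display. An *item* $e=(i,o)$ is a product with one of its options, and has a known margin $r(e)\in[0,1]$. An *offer* is a set of $K$ items, one for each product.

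The feasible set $\mathcal A$ takes one of two forms, each with an associated number $N$:

- All offers are feasible, and $N=1$. This corresponds to the box constraint of Jain et al. (2024).
- Prices are free, the promotion vector lies in a given set $\mathcal X$, and $N=|\mathcal X|$. Promoting at most one product in a single format gives $N=K+1$.

At the start of market $t$, the firm observes a context $\mathbf c_t$. It then serves $m$ customers in turn, and may base each offer on all earlier choices. Market $t$ has unobserved weights $v_t(e)\ge0$. Write $v_t(a)=\sum_{e\in a}v_t(e)$. A customer shown $a$ buys $e\in a$ with probability $v_t(e)/(1+v_t(a))$, independently of the past, and otherwise buys nothing. Expected profit is

$$R_t(a)=\frac{\sum_{e\in a}r(e)v_t(e)}{1+v_t(a)}.$$

One example is $v_t(i,p,x)=\exp(\alpha_{it}-\beta_{it}p+\gamma_{it}x)$, with new coefficients in every market. We do not require this form.

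The sequence $(\mathbf c_t,v_t)_{t\le T}$ is fixed in advance. By conditioning, our upper bounds also cover random sequences that do not react to the firm. We impose one restriction on the weights.

**Assumption 1.** For a known integer $W$ with $1\le W\le T$, we have $v_t(a)\le W$ for every $t$ and every offer $a$, feasible or not.

Equivalently, a customer declines with probability at least $1/(1+W)$. Individual products can have arbitrarily small shares.

### 3.2 Firm's Goal

A policy maps contexts to $\mathcal A$. Let $\mathcal F$ be a finite class of policies, and let $a_{ts}$ be the offer shown to customer $s$ in market $t$. Regret is

$$\mathrm{Reg}_T=\max_{f\in\mathcal F}\sum_{t=1}^TR_t(f(\mathbf c_t))-\mathbb E\sum_{t=1}^T\frac1m\sum_{s=1}^mR_t(a_{ts}).$$

Total lost profit is $m\,\mathrm{Reg}_T$. The class of all constant offers has $\log|\mathcal F|\le K\log L$. A neural network whose weights occupy $D$ bits has $\log|\mathcal F|\le D$.

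Throughout, $T\ge3$, $|\mathcal F|\ge2$ and $H=\lceil\log T\rceil$. For a distribution $\nu$ on offers, $\langle\nu,h\rangle$ is the mean of $h$. For a set $P$ of items, $\nu[P]$ is the probability that the offer contains $P$, and $\nu[e]=\nu[\{e\}]$.

## 4 Solution Concept

We first reduce a market to a short hidden list of items. We then show how to search that list at no expected cost. We drop the index $t$ in these two steps.

### 4.1 Reducing a Market to a Shortlist

We use the classical representation of logit choice as a race. Give each item an independent exponential *clock* $\tau_e$ with rate $v(e)$, where $\tau_e=\infty$ if $v(e)=0$. Define the *shortlist*

$$\mathcal S=\{e:\tau_e\le H\}.$$

For a set $A$ of items, let $\Phi(A)=r(e)\exp(-\tau_e)$, where $e$ has the earliest clock in $A\cap\mathcal S$. Set $\Phi(A)=0$ if $A\cap\mathcal S$ is empty. Thus $\Phi(A)$ lies in $[0,1]$ and depends on $A$ only through $A\cap\mathcal S$.

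A *probe* of an offer $a$ displays it to $B=800W^2H^3$ customers. In the *ideal model*, each market has its own independent clocks, and a probe returns the items of $a\cap\mathcal S$ with their clocks.

**Lemma 1.** *Under Assumption 1:*

*(a) $R(a)-1/T\le\mathbb E\Phi(a)\le R(a)$ for every offer $a$.*

*(b) With $\ell=4LWH$, we have $\mathbb P(|\mathcal S|>\ell)\le T^{-2}$.*

*(c) Consider a strategy for the ideal model that learns only from probes and makes at most $T^4$ of them. It can be implemented from actual purchases, at an additional regret of at most 1.*

Proof: See Web Appendix A.

### 4.2 Exploring without Changing the Distribution of Offers

Suppose the firm wants to draw offers from a distribution $\nu$. Probing $M$ independent draws finds the shortlisted items that are common under $\nu$. The remaining items affect a $\nu$-fraction of offers of order at most $\ell/M$. Ignoring them is too costly, since $M$ is only polylogarithmic and the error recurs in every market.

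Algorithm 1 therefore sometimes pins a rare item and repeats the search among the offers that contain it.

> **Algorithm 1: Exploration within one market**
>
> **Input:** a distribution $\nu$ with full support on $\mathcal A$, and integers $\ell,M,d\ge1$.
>
> Set $P_0=\emptyset$. For $j=0,\dots,d-1$, let $\nu_j$ be $\nu$ conditioned on $a\supseteq P_j$, and do the following.
>
> 1. *Survey.* Probe $M$ independent draws from $\nu_j$. Let $D_j$ be the set of shortlisted items in these offers.
> 2. *Scout.* Probe one more draw $g_j\sim\nu_j$. List the items of $(g_j\cap\mathcal S)\setminus D_j$ in a fixed order, and draw $h$ uniformly from $\{1,\dots,\ell\}$.
> 3. *Pin.* If the list has an $h$-th item $e$, set $P_{j+1}=P_j\cup\{e\}$. Otherwise leave the loop.
>
> Show the last scouted offer to all remaining customers.

The algorithm needs $m\ge d(M+1)B$. Step 3 gives each eligible item the same chance, $1/\ell$, whatever else the offer contains. As a result, learning that $e$ was pinned tells us only that the scouted offer contains $e$. Replacing that offer by fresh draws containing $e$ leaves its distribution unchanged.

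We now define the profit estimate. Say that level $j\le d$ is *reached* if $P_j$ gets defined. Set

$$w_j(a)=\frac{\ell^j\,\mathbf 1\{a\supseteq P_j\}}{\nu[P_j]}$$

if level $j$ is reached. Otherwise $w_j$, and every term multiplied by it, is zero. Let $n_j(A)=|(A\cap\mathcal S)\setminus D_j|$, and define

$$\Phi_0=\Phi,\qquad \Phi_{j+1}(A)=\frac{\Phi_j(A)-\Phi_j(A\cap D_j)}{n_j(A)},\tag{1}$$

with $\Phi_{j+1}(A)=0$ when $n_j(A)=0$. The estimate is

$$\widehat\Phi(a)=\sum_{j=0}^{d-1}w_j(a)\,\Phi_j(a\cap D_j)+2^dw_d(a).\tag{2}$$

The firm can compute (2), because $\Phi_j(a\cap D_j)$ involves only clocks of items in $D_j$. The last term is an optimistic allowance for what remains unexplored.

**Lemma 2.** *Fix clocks with $|\mathcal S|\le\ell$, and run Algorithm 1 in the ideal model.*

*(a) Every customer's offer has distribution $\nu$.*

*(b) $\mathbb E\widehat\Phi(a)\ge\Phi(a)$ for all $a\in\mathcal A$, and $\langle\nu,\mathbb E\widehat\Phi-\Phi\rangle\le2(2\ell/M)^d$.*

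*(c) $\mathbb E\langle\nu,\widehat\Phi^2\rangle\le4(2\ell)^{2d}$.*

Proof: See Web Appendix B.

The bias falls geometrically in $d$, while the number of probes grows only linearly. The second moment does not depend on $M$ or $K$.

### 4.3 Theoretical Guarantees

All our algorithms keep a distribution $\pi_t$ on $\mathcal F$, starting from the uniform one. Let $\mu_t$ be the distribution of $f(\mathbf c_t)$ when $f\sim\pi_t$. After forming a score $Z_t$ for the offers, they update

$$\pi_{t+1}(f)\ \propto\ \pi_t(f)\Big(1+\eta Z_t(f(\mathbf c_t))+\eta^2Z_t(f(\mathbf c_t))^2\Big).\tag{3}$$

> **Algorithm 2: Adaptive pricing and promotion across markets**
>
> **Input:** $\mathcal F$ and $\varepsilon\in(0,1/2]$. Set $\ell=4LWH$, $Q=2\ell L$, and
> $$d=\Big\lceil\frac{\varepsilon\log T}{\log Q}\Big\rceil,\quad M=\lceil QT^{1/(2d)}\rceil,\quad \eta=Q^{-d}\sqrt{\frac{\log|\mathcal F|}{10NT}},\quad\lambda=\min\{1,2\eta NQ^d\}.$$
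> In each market $t$:
>
> 1. Observe $\mathbf c_t$ and set $\nu^t=(1-\lambda)\mu_t+\lambda\,\mathrm{Unif}(\mathcal A)$.
> 2. Run Algorithm 1 with $\nu^t$, implementing probes by Lemma 1(c).
> 3. Apply (3) with $Z_t=\widehat\Phi_t$.

Our main result is the following.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1/2]$ and $Q=8L^2W\lceil\log T\rceil$. If*

$$m\ge Q^{5+1/(2\varepsilon)},$$

*then for every sequence of contexts and weights, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le 8Q\,T^{1/2+\varepsilon}\sqrt{N\log|\mathcal F|}.$$

Proof: See Web Appendix C.

**Remark.** Hold $L$ and $W$ fixed, with $N=1$. The required market size is then independent of both $K$ and $\mathcal F$. Taking $\varepsilon=\sqrt{\log\log T/\log T}$ gives regret $T^{1/2+o(1)}\sqrt{\log|\mathcal F|}$ with $m=T^{o(1)}$. The exponent $1/2$ cannot be lowered for such $m$. One product with two promotion formats and constant weights is a two-armed Bernoulli bandit with $mT$ pulls, so worst-case regret is $\Omega(\sqrt{T/m})$ in our units (Auer et al., 2002).

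## 5 The Role of Market Size

### 5.1 Logarithmic Markets and Continuous Prices

With smaller markets, the firm can devote an occasional market to a few test offers. Each test gives all products the same option. The resulting purchases yield a nearly unbiased estimate of every offer's profit, with bounded variance.

**Theorem 2.** *Suppose all offers are feasible and Assumption 1 holds. If $m\ge136L^2W^3\lceil\log T\rceil$, there is an algorithm with*

$$\mathrm{Reg}_T\le10\,T^{2/3}(\log|\mathcal F|)^{1/3}+12.$$

*The same statement holds for continuous margins $p\in[0,1]$ and promotions $x\in\{0,1\}$, provided that $v_t(i,p,x)=\exp(\alpha_{it}-\beta_{it}p+\gamma_{it}x)$ with $0\le\beta_{it}\le\bar\beta$ for a known $\bar\beta$. In that case $L$ stands for $2\lceil2\bar\beta+\log(2T)\rceil$.*

Proof: See Web Appendix D.

### 5.2 Smaller Markets Are Not Enough

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\ge1$ and $k\ge2m$ be integers. There is a category with $K\le CkT^{4/k}$, $L=2$, $N=1$, $W=3$ and no contexts in which every algorithm has*

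$$\mathrm{Reg}_T\ge\exp(-8k)\,T$$

*on some sequence of markets. Here $\mathcal F$ is the class of constant offers. The bound also holds in expectation for some distribution of i.i.d. markets.*

Proof: See Web Appendix E.

If $m=o(\log T)$, take $k=\max\{2m,\lceil\sqrt{\log T}\rceil\}$. Then $K$ and $\log|\mathcal F|$ are $T^{o(1)}$, while regret is $T^{1-o(1)}$. Thus the order $\log T$ in the first part of Theorem 2 is the smallest possible. The lower bound applies to algorithms that adapt within a market.

### 5.3 Large Markets and General Constraints

When markets are somewhat larger than the category, the factor $T^\varepsilon$ can be replaced by $\sqrt{KL}$, and any constraints can be imposed.

**Theorem 4.** *Let $\mathcal A$ be any nonempty set of offers, with $L$ options per product. Suppose that Assumption 1 holds for the offers in $\mathcal A$. If $m\ge800KLW^2\lceil\log T\rceil^3$, there is an algorithm with*

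$$\mathrm{Reg}_T\le2\sqrt{KLT\log|\mathcal F|}+2.$$

Proof: See Web Appendix F.

This covers promotion budgets and ranked display slots. It also covers assortments of limited size, by treating "not stocked" as an option of weight zero.

## 6 Conclusion

Under logit choice with a bounded number of options per product and a non-negligible outside option, a retailer can compete with any finite class of customized policies without modeling how preferences vary. What it needs is that preferences persist briefly. Order $\log T$ customers per market are necessary and sufficient for a polynomial rate, and polylogarithmically many give a rate arbitrarily close to $\sqrt T$.

The results have limits. Market boundaries must be known, and demand must be logit within each market. The algorithms enumerate the policy class, their constants are large, and we have not tested them on data. We do not know whether the factor $T^\varepsilon$ in Theorem 1 can be made polylogarithmic, or whether that theorem extends to continuous prices.

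# Web Appendix

## A Proof of Lemma 1

**(a)** The earliest clock in $a$ belongs to $e$ and rings at time $u$ with density $v(e)\exp(-v(a)u)$. Hence

$$\mathbb E\Phi(a)=\sum_{e\in a}r(e)v(e)\int_0^H\exp(-(1+v(a))u)\,du=R(a)\big(1-\exp(-(1+v(a))H)\big).$$

The claim follows from $\exp(-H)\le1/T$.

**(b)** The items can be partitioned into $L$ offers, so $\sum_ev(e)\le LW$. Thus $|\mathcal S|$ is a sum of independent indicators with mean at most $LWH$. This gives $\mathbb E\exp|\mathcal S|\le\exp(2LWH)$. By Markov's inequality,

$$\mathbb P(|\mathcal S|>\ell)\le\exp(-2LWH)\le T^{-2}.$$

**(c)** Let $b=20WH$, so that $B=2b^2H$. A *tick* shows $a$ to $b$ customers and draws $J$ uniformly from $\{1,\dots,b\}$. If the first $J$ customers all buy, it outputs the item bought by customer $J$. Otherwise it outputs nothing. With $q=v(a)/(1+v(a))$, it outputs $e\in a$ with probability

$$\frac1b\sum_{j=1}^bq^{j-1}\frac{v(e)}{1+v(a)}=\frac{v(e)}b(1-q^b).$$

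Call a tick *exact* if it outputs each $e\in a$ with probability $v(e)/b$. Since $q\le1-1/(2W)$, the two kinds of tick differ in total variation by at most $(W/b)\exp(-10H)$.

To probe $a$, generate a Poisson process of rate $b$ on $[0,H]$. Run one tick at each point, stopping after $2bH$ ticks. Show $a$ to any of the $B$ customers who remain. For an item of $a$ that belongs to no earlier probe in this market, record the first time it is output as its clock. If it is never output, record that it is not shortlisted. For all other items of $a$, reuse the earlier record.

With exact ticks and no cap, Poisson thinning makes the output times of the items independent Poisson processes with rates $v(e)$. The new records then have the law of fresh clocks censored at $H$. In the ideal model, the clocks of unprobed items are independent of the history. So this procedure reproduces the ideal model, even for adaptively chosen probes.

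The cap binds with probability at most $\exp(-bH/3)\le T^{-6}$. Inexact ticks contribute total variation at most $2WH\exp(-10H)\le T^{-6}$, using $W\le T$. Over at most $T^4$ probes, the actual and ideal runs can therefore be coupled to agree with probability at least $1-2T^{-2}$. Their regrets differ by at most $2/T\le1$. ∎

## B Proof of Lemma 2

The clocks are fixed throughout. Let $\mathcal H_j$ be the history up to the end of survey $j$. On reaching level $j<d$, for each $e\in\mathcal S\setminus D_j$,

$$\mathbb P(g_j=a,\ e\text{ is pinned}\mid\mathcal H_j)=\frac{\nu_j(a)\mathbf 1\{e\in a\}}{\ell}.\tag{A1}$$

This uses $|\mathcal S|\le\ell$. In particular, $e$ is pinned with probability $\nu_j[e]/\ell$, and in that case $\nu[P_{j+1}]=\nu[P_j]\,\nu_j[e]$.

**(a)** We prove the following by backward induction on $j$. Given the history at the start of iteration $j$, each customer served from then on sees an offer with law $\nu_j$.

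This is immediate for customers served during iteration $j$. If $j=d-1$, all later customers see $g_j$, so it holds for them too.

Let $j<d-1$, fix a customer served after iteration $j$, and condition on $\mathcal H_j$. If nothing is pinned, this customer sees $g_j$. If $e$ is pinned, the induction hypothesis gives the customer's offer the law $\nu_j(\cdot\mid e\in a)$. By (A1), this is also the law of $g_j$ given that $e$ is pinned. The customer's offer therefore has the same law as $g_j$, which is $\nu_j$. Taking $j=0$ proves (a).

**(b)** By induction in (1), $\Phi_j(A)$ depends only on $A\cap\mathcal S$, and $|\Phi_j|\le2^j$. The numerator in (1) thus vanishes when $n_j(A)=0$. So in all cases

$$\Phi_j(a)=\Phi_j(a\cap D_j)+n_j(a)\Phi_{j+1}(a).\tag{A2}$$

If $a\in\mathcal A$ contains $P_j$ and $e$, then $\nu_j[e]>0$, because $\nu$ has full support. Hence (A1) gives

$$\mathbb E[w_{j+1}(a)\mid\mathcal H_j]=w_j(a)\,n_j(a).$$

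The function $\Phi_{j+1}$ is determined by $\mathcal H_j$. Multiplying (A2) by $w_j(a)$ and taking expectations yields

$$\mathbb E[w_j(a)\Phi_j(a)]=\mathbb E[w_j(a)\Phi_j(a\cap D_j)]+\mathbb E[w_{j+1}(a)\Phi_{j+1}(a)].$$

Sum over $j<d$ and use $w_0=1$ to obtain

$$\mathbb E\widehat\Phi(a)-\Phi(a)=\mathbb E\big[w_d(a)(2^d-\Phi_d(a))\big]\in\big[0,\ 2^{d+1}\mathbb Ew_d(a)\big].$$

Given the history on reaching level $j$, the probability of reaching level $j+1$ is

$$\frac1\ell\sum_{e\in\mathcal S}\nu_j[e](1-\nu_j[e])^M\le\frac1M.$$

Also, $\langle\nu,w_d\rangle=\ell^d$ whenever level $d$ is reached. Therefore $\mathbb E\langle\nu,w_d\rangle\le(\ell/M)^d$, which proves (b).

**(c)** Let $U_j=1/\nu[P_j]$ if level $j$ is reached, and $U_j=0$ otherwise. Then $\langle\nu,w_j^2\rangle=\ell^{2j}U_j$. By (A1),

$$\mathbb E[U_{j+1}\mid\mathcal H_j]=\sum_{e\in\mathcal S\setminus D_j:\ \nu_j[e]>0}\frac{\nu_j[e]}\ell\cdot\frac{U_j}{\nu_j[e]}\le U_j.$$

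Since $U_0=1$, we get $\mathbb E\langle\nu,w_j^2\rangle\le\ell^{2j}$. Finally,

$$|\widehat\Phi|\le\sum_{j=0}^d2^jw_j.\tag{A3}$$

Minkowski's inequality gives $(\mathbb E\langle\nu,\widehat\Phi^2\rangle)^{1/2}\le\sum_{j\le d}(2\ell)^j\le2(2\ell)^d$. ∎

## C Proof of Theorem 1

We first record the standard bound for the update (3).

**Lemma 3.** *Let $f\in\mathcal F$ and $z_t=Z_t(f(\mathbf c_t))$. For any real scores,*

$$\sum_t\big(z_t-\langle\mu_t,Z_t\rangle\big)\le\frac{\log|\mathcal F|}\eta+\eta\sum_t\langle\mu_t,Z_t^2\rangle+\eta\sum_tz_t^2\,\mathbf 1\{\eta z_t>1\}.$$

*Proof.* We have $\log(1+y+y^2)\ge y$ for $y\le1$, and $\log(1+y+y^2)\ge y-y^2$ for $y>1$. The logarithm of the normalizer in (3) is at most $\eta\langle\mu_t,Z_t\rangle+\eta^2\langle\mu_t,Z_t^2\rangle$. Sum $\log(\pi_{t+1}(f)/\pi_t(f))$ over $t$, and use $\pi_1(f)=1/|\mathcal F|$ and $\pi_{T+1}(f)\le1$. ∎

**Parameters.** Regret never exceeds $T$, so we may assume $Q\le\sqrt T$ and $N\log|\mathcal F|\le T/2$. Then $\lambda=2\eta NQ^d\le1/2$. The choices of $d$ and $M$ give

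$$d\le H,\qquad Q^d\le QT^\varepsilon,\qquad(2\ell/M)^d\le T^{-1/2},\qquad M+1\le3Q^{1+1/(2\varepsilon)}.$$

The probes fit in a market, because

$$d(M+1)B\le2400W^2H^4Q^{1+1/(2\varepsilon)}\le Q^{5+1/(2\varepsilon)}.$$

Also $M\le T+1$, so there are at most $TH(T+2)\le T^4$ probes in all. By Lemma 1(c), we may work in the ideal model at a cost of 1.

**Fixed clocks.** Fix the clocks of all markets, and suppose that every shortlist has at most $\ell$ items. A pinned set $P_j$ consists of $j$ items of a feasible offer. Its probability under $\mathrm{Unif}(\mathcal A)$ is therefore at least $1/(NL^j)$, and $\nu^t[P_j]\ge\lambda/(NL^j)$. By (A3),

$$|\widehat\Phi_t|\le\frac N\lambda\sum_{j\le d}Q^j\le\frac{2NQ^d}\lambda=\frac1\eta.$$

So the last term of Lemma 3 vanishes.

Since $\mu_t\le2\nu^t$, Lemma 2 gives the following bounds, conditional on earlier markets:

$$\mathbb E\widehat\Phi_t(f(\mathbf c_t))\ge\Phi_t(f(\mathbf c_t)),\qquad \mathbb E\langle\mu_t,\widehat\Phi_t^2\rangle\le8Q^{2d},$$

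$$\mathbb E\langle\mu_t,\widehat\Phi_t\rangle\le\langle\mu_t,\Phi_t\rangle+\frac4{\sqrt T}\le\langle\nu^t,\Phi_t\rangle+\lambda+\frac4{\sqrt T}.$$

Insert these in Lemma 3. For every $f\in\mathcal F$,

$$\mathbb E\sum_t\big(\Phi_t(f(\mathbf c_t))-\langle\nu^t,\Phi_t\rangle\big)\le\frac{\log|\mathcal F|}\eta+10\eta TNQ^{2d}+4\sqrt T.\tag{A4}$$

By the choice of $\eta$, the right side equals $2Q^d\sqrt{10NT\log|\mathcal F|}+4\sqrt T$.

**Averaging over clocks.** By Lemma 1(b), some shortlist is too long with probability at most $1/T$. So (A4) holds unconditionally after adding 1.

The distribution $\nu^t$ is independent of the clocks of market $t$. Lemma 1(a) therefore gives

$$\mathbb E\langle\nu^t,\Phi_t\rangle\le\mathbb E\langle\nu^t,R_t\rangle,\qquad\mathbb E\Phi_t(f(\mathbf c_t))\ge R_t(f(\mathbf c_t))-\frac1T.$$

By Lemmas 2(a) and 1(b), $\mathbb ER_t(a_{ts})\ge\mathbb E\langle\nu^t,R_t\rangle-T^{-2}$ for each customer $s$. Combining these bounds,

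$$\mathrm{Reg}_T\le2\sqrt{10}\,QT^{1/2+\varepsilon}\sqrt{N\log|\mathcal F|}+4\sqrt T+4.$$

Since $Q\ge16$ and $|\mathcal F|\ge2$, the theorem follows. ∎

## D Proof of Theorem 2

Fix a market. Write $v_i(a)$ and $r_i(a)$ for the weight and margin of product $i$ in offer $a$.

**Test offers.** We construct offers $g_1,\dots,g_L$ and known coefficients with $|\omega_{il}(a)|\le2$ such that

$$\tilde v_i(a):=\sum_{l=1}^L\omega_{il}(a)v_i(g_l)\quad\text{satisfies}\quad|\tilde v_i(a)-v_i(a)|\le v_i(a)/T.\tag{A5}$$

With finitely many options, let $g_l$ give every product option $l$, and set $\omega_{il}(a)=\mathbf 1\{(i,l)\in a\}$.

With continuous margins, let $G=L/2$. Each test gives all products the same one of the $G$ Chebyshev nodes of $[0,1]$, and the same promotion value. Set $\omega_{il}(a)=0$ if test $l$ and offer $a$ promote product $i$ differently. Otherwise let $\omega_{il}(a)$ be the Lagrange basis polynomial of that test's node, evaluated at $r_i(a)$.

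On $[-1,1]$, the basis polynomial of node $y_l$ is $G^{-1}(1+2\sum_{j=1}^{G-1}\mathsf T_j(y_l)\mathsf T_j(y))$, where $\mathsf T_j$ are the Chebyshev polynomials. It is therefore bounded by 2 in absolute value. The interpolation error for $\exp(-\beta p)$ on $[0,1]$ is at most $2(\bar\beta/4)^G/G!$. Since $G!\ge G^G\exp(-G)$ and $G\ge2\bar\beta$, this is at most $2\exp(-G)$. The relative error is then at most $2\exp(\bar\beta-G)\le1/T$, which proves (A5).

Fix $a$ and suppress it from the notation. Let $\tilde R\in[0,1]$ be the profit computed from the nonnegative weights $\tilde v_i$. By (A5),

$$|\tilde R-R|=\frac{|\sum_i(r_i-R)(\tilde v_i-v_i)|}{1+\sum_i\tilde v_i}\le\frac2T.$$

**Epochs.** In an epoch, draw $l$ uniformly and show $g_l$ until a customer declines. Let $z_i$ count the purchases of product $i$, and let $z=\sum_iz_i$. Given $l$, the mean of $z_i$ is $v_i(g_l)$, and $z$ is geometric with mean at most $W$. Hence $\mathbb Ez^2\le3W^2$. Define

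$$X=L\sum_i\omega_{il}z_i,\qquad Y=L\sum_ir_i\omega_{il}z_i,\qquad\Delta=Y-\tilde R(1+X).$$

Then $\mathbb EX=\sum_i\tilde v_i\ge0$ and $\mathbb E\Delta=0$. Both $|1+X|$ and $|\Delta|$ are at most $1+2Lz$, so both have second moment at most $\chi:=17L^2W^2$. It follows that $\xi=1-(1+X)/\chi$ satisfies $\mathbb E\xi^2\le1-1/\chi$.

Run $n=2\chi H$ independent epochs. Put $\Xi_j=\xi_1\cdots\xi_j$, with $\Xi_0=1$, and

$$\widehat R=\frac1\chi\sum_{j=1}^nY_j\Xi_{j-1}=\tilde R(1-\Xi_n)+\frac1\chi\sum_{j=1}^n\Delta_j\Xi_{j-1}.$$

The second equality uses $\Xi_{j-1}-\Xi_j=\Xi_{j-1}(1+X_j)/\chi$. The last term is a sum of martingale differences, with second moment at most $\chi^{-1}\sum_{j\ge0}(1-1/\chi)^j=1$. Also $\mathbb E\Xi_n^2\le T^{-2}$. Consequently

$$|\mathbb E\widehat R-\tilde R|\le1/T,\qquad\mathbb E\widehat R^2\le9.$$

The same epochs give $\widehat R(a)$ for every $a$.

Each customer ends an epoch with conditional probability at least $1/(2W)$, and $m\ge4Wn$. By a Chernoff bound, fewer than $n$ epochs finish with probability at most $\exp(-n/4)\le T^{-2}$. In that event set $\widehat R=0$. By Cauchy–Schwarz, this changes its mean by at most $3/T$. The final estimate has bias at most $6/T$ for $R(a)$, and second moment at most 9.

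**Regret.** We may assume $\log|\mathcal F|\le T$. Let $\lambda=(\log|\mathcal F|/T)^{1/3}$ and $\eta=\lambda^2/4$. In each market, with probability $\lambda$ run the epochs and set $Z_t=\widehat R/\lambda$. Otherwise show a draw from $\mu_t$ and set $Z_t=0$. Update by (3).

Each score has bias at most $6/T$ and second moment at most $9/\lambda$. Lemma 3 gives

$$\mathrm{Reg}_T\le\lambda T+\frac{\log|\mathcal F|}\eta+\frac{18\eta T}\lambda+12=9.5\,\lambda T+12.\qquad∎$$

## E Proof of Theorem 3

**The category.** Let

$$\delta=\frac{17^{-k}}{2k},\qquad n=\big\lceil6\cdot289^4(30kT)^{4/k}\big\rceil.$$

There is one anchor product with margin 1, and there are $k$ groups of $n$ products with margin $1/2$. Thus $K=1+kn\le CkT^{4/k}$. Each product has two promotion formats, $o\in\{-1,1\}$. Write $a_i$ for the format of product $i$ in offer $a$.

A market is described by $(J,s,\zeta)$. Here $J_h$ is a product in group $h$, $s\in\{-1,1\}^k$, and $\zeta\in\{-1,1\}$. The weights are as follows.

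- The anchor has weight $1+\delta\zeta$ in both formats.
- Product $J_h$ has weight $(1+s_ho/2)/k$ in format $o$.
- All other products have weight zero.

Let $V(a)=1+\frac1{2k}\sum_hs_ha_{J_h}$, which lies in $[1/2,3/2]$. Then $v(a)\le3$ and

$$R(a)-\frac12=\frac{\delta\zeta}{2(2+V(a)+\delta\zeta)}\in\Big[\frac{\delta\zeta}{2(2+V(a))}-\frac{\delta^2}{10},\ \frac{\delta\zeta}{2(2+V(a))}\Big].\tag{A6}$$

Markets are i.i.d. Under $\mathbb P_0$, the triple $(J,s,\zeta)$ is uniform. For $\sigma\in\{-1,1\}^K$, let $\mathbb P_\sigma$ keep $(J,s)$ uniform and set

$$\zeta=(-1)^k\prod_hs_h\sigma_{J_h}.$$

**Step 1: the offer $\sigma$ does well under $\mathbb P_\sigma$.** The signs $y_h=s_h\sigma_{J_h}$ are independent and uniform. Using $1/x=\int_0^\infty\exp(-xu)\,du$ and $\sinh u\ge u$,

$$\mathbb E_\sigma\frac{\zeta}{2+V(\sigma)}=\int_0^\infty\exp(-3u)\sinh^k\!\Big(\frac u{2k}\Big)du\ge\frac{k!}{3^{k+1}(2k)^k}\ge\frac{17^{-k}}3.$$

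By (A6),

$$\mathbb E_\sigma R(\sigma)\ge\frac12+\frac{\delta\,17^{-k}}6-\frac{\delta^2}{10}.\tag{A7}$$

**Step 2: no algorithm does well under $\mathbb P_0$.** Condition on earlier markets and on the current $(J,s)$. Flipping $\zeta$ changes each choice distribution by at most $\delta$ in total variation. It therefore changes the law of any customer's offer $a$ by at most $m\delta$. Since $0\le1/(2+V)\le2/5$,

$$\mathbb E_0\frac\zeta{2+V(a)}\le\frac{m\delta}5.$$

By (A6), the expected profit from each customer is at most $1/2+m\delta^2/10$.

**Step 3: the two laws are hard to distinguish.** Fix the algorithm's random seed and the history of earlier markets. Let $y$ be the record of the $m$ choices in the current market. Its likelihood ratio is

$$\Lambda_\sigma(y)=\frac{\mathbb P_\sigma(y)}{\mathbb P_0(y)}=1+(-1)^k\,\mathbb E_0\Big[\zeta\prod_hs_h\sigma_{J_h}\ \Big|\ y\Big].$$

For uniform $\sigma$, the functions $\prod_h\sigma_{j_h}$ indexed by the possible values $j$ of $J$ are orthonormal. Writing $\mathrm{avg}_\sigma$ for the uniform average,

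$$\mathrm{avg}_\sigma(\Lambda_\sigma(y)-1)^2\le\sum_j\mathbb P_0(J=j\mid y)^2\le\max_j\mathbb P_0(J=j\mid y).$$

The record names at most $m$ of the products $J_h$, so at least $n^{k-m}$ values of $J$ are consistent with it. Between any two consistent triples, the weight of a chosen alternative differs by a factor of at most 3. The logit denominator differs by a factor of at most 2. Their likelihoods thus differ by a factor of at most $6^m$. Since $m\le k/2$,

$$\max_j\mathbb P_0(J=j\mid y)\le6^mn^{-(k-m)}\le(6/n)^{k/2}.$$

Now compare the laws of the full observed history. Change the markets from $\mathbb P_0$ to $\mathbb P_\sigma$ one at a time, starting with the last. At each change the earlier history has law $\mathbb P_0$, which does not depend on $\sigma$. The triangle inequality and Cauchy–Schwarz give

$$\mathrm{avg}_\sigma\,\mathrm{TV}(\mathbb P_0,\mathbb P_\sigma)\le T(6/n)^{k/4}\le\frac{289^{-k}}{30k}.$$

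**Step 4: conclusion.** The algorithm's realized margin per customer is a function of the observed history with values in $[0,1]$. Combine (A7) with Steps 2 and 3, and use $m+1\le k$. Averaged over $\sigma$, the expected shortfall per market relative to the offer $\sigma$ is at least

$$\frac{\delta\,17^{-k}}6-\frac{k\delta^2}{10}-\frac{289^{-k}}{30k}=\frac{289^{-k}}{40k}\ge\exp(-8k).$$

The last inequality holds for all $k\ge2$. Some $\sigma$ attains this average, and then so does some fixed sequence of markets. ∎

## F Proof of Theorem 4

We may assume $KL\le T$, since otherwise the bound exceeds $T$. Parts (a) and (c) of Lemma 1 use Assumption 1 only for probed offers, so we work in the ideal model.

In market $t$, draw a single $U$ uniformly from $(0,1)$. Make one probe for each of the $KL$ items $e$:

- If $U\le\mu_t[e]$, draw the offer from $\mu_t$ conditioned on containing $e$.
- Otherwise, draw it from $\mu_t$ conditioned on not containing $e$.

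Show a draw from $\mu_t$ to the remaining customers. Averaging over $U$, every customer's offer has law $\mu_t$.

For $a$ in the support of $\mu_t$, let $\rho(a)=\min_{e\in a}\mu_t[e]>0$. When $U\le\rho(a)$, every item of $a$ has been probed, so $\Phi_t(a)$ is known. Apply (3) with

$$Z_t(a)=\frac{(\Phi_t(a)-1)\mathbf 1\{U\le\rho(a)\}}{\rho(a)}\le0.$$

Given the clocks and the past, $Z_t(a)$ has mean $\Phi_t(a)-1$, and

$$\mathbb E\langle\mu_t,Z_t^2\rangle\le\sum_a\frac{\mu_t(a)}{\rho(a)}\le\sum_a\mu_t(a)\sum_{e\in a}\frac1{\mu_t[e]}\le KL.$$

The sums run over the support of $\mu_t$, which contains $f(\mathbf c_t)$ for every $f\in\mathcal F$. With $\eta=\sqrt{\log|\mathcal F|/(KLT)}$, Lemma 3 yields

$$\mathbb E\sum_t\big(\Phi_t(f(\mathbf c_t))-\langle\mu_t,\Phi_t\rangle\big)\le2\sqrt{KLT\log|\mathcal F|}.$$

Since $\mu_t$ is independent of the clocks of market $t$, Lemma 1(a) replaces $\Phi_t$ by $R_t$ at a total cost of 1. Lemma 1(c) adds at most 1 more. ∎
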